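# THE ALMOST SURE LIMIT OF A FITTED MULTIPLE REGRESSION FUNCTION: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

Key words: Fixed design, kernel estimate, strong consistency, complete convergence, weighted sums.

AMS Subject classifications: Primary 62G08; Secondary 60F15, 60F05.

## ABSTRACT

Let $[0,1]^p$ be cut into $n$ regions of volume $O(n^{-1})$, and let a continuous function $g$ be observed at one point of each region, with independent errors distributed as a centered variable $e$. Ahmad and Lin (1982) estimate $g$ by a weighted sum $g_n$ built from a bounded density and a bandwidth $a_n\to0$. Their strong consistency theorem assumes $a_n\ge Cn^{-(1-\beta)/p}$ and $E|e|^{1+1/\beta}<\infty$ for some $0<\beta<1$, and rests on a summability theorem of Pruitt. Under the same assumptions we prove directly that $g_n(x)-Eg_n(x)\to0$ almost surely at every $x$. The proof is a short induction that uses no symmetrization, maximal inequality or moment generating function. If the diameters of the regions tend to zero, strong consistency follows at interior points, and the exact limit is found at boundary points. The original statement omits the restrictions on the diameters and on the point, and examples show that it fails if either is dropped. We also obtain an improved rate of convergence for errors with polynomially bounded tails, and asymptotic normality at interior points for regular designs and smooth $g$ under a corrected bandwidth condition.

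## 1. INTRODUCTION.

Kernel estimates of a regression function observed at fixed points were introduced by Priestley and Chao (1972). Versions in which the kernel is integrated over an interval attached to each design point were studied by Gasser and Müller (1979) and Cheng and Lin (1981). Ahmad and Lin (1982) treated several regressors, and Georgiev (1988) treated general weights. We take the main result of Ahmad and Lin to be their Theorem 3, on strong consistency. They derive it from Theorem 2 of Pruitt (1966), which contains the whole probabilistic difficulty, and from a lemma of Cacoullos (1966). For the rate of convergence they appeal to Franck and Hanson (1966).

Theorems of Pruitt's kind have several known proofs. Pruitt, in the manner of Erdős (1949), separates the summands by size and bounds a high moment of the sum of the small ones. Li, Rao, Jiang and Wang (1995) combine the maximal inequality of Hoffmann-Jørgensen (1974) with rates in the weak law. The shortest earlier route known to us is the inequality of Fuk and Nagaev (1971). To prove it one truncates the summands, controls the means of the truncated variables, bounds their moment generating functions, and optimizes a parameter.

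Here those steps are replaced by one line of calculation, (2.4) below. Chebyshev's inequality for a sum $S$ comes from computing $E[S\cdot S]$. We compute $E[Sf(S)]$ instead, where $f$ is a ramp placed just below the level of interest. This bounds the tail at that level by the variance times a tail at a lower level, plus a term for large summands. The resulting Lemma 1 is an inequality of Fuk–Nagaev type, and our contribution is its proof.

The ingredients have a history. Expanding $E[Sf(S)]$ by leaving out one summand is the basic step of Stein (1972). Chen and Shao (2001) use it with a ramp to bound the probability of a short interval, and Barbour, Ross and Wen (2018) use such identities to bound moments. Closest in spirit is Lemma 2.1 of Arratia and Baxendale (2015), a tail recursion for nonnegative variables with a bounded size bias coupling. Our summands are signed and unbounded, and the recursion is governed by the variance rather than the mean.

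The model is as follows. Let $R_1,\dots,R_n$ be a measurable partition of $Q=[0,1]^p$ whose volumes satisfy $\max_j\Delta(R_j)=O(n^{-1})$. At fixed points $x_j\in R_j$ we observe

$$Y_j=g(x_j)+e_j,\qquad j=1,\dots,n, \tag{1.1}$$

where $g$ is continuous on $Q$. The regions, points and errors may all change with $n$. For each $n$ the errors are independent copies of one fixed variable $e$, with $Ee=0$ and $Ee^2=\sigma^2<\infty$. Errors belonging to different $n$ may be dependent in any way. Given a bounded probability density $k$ on $\mathbb R^p$ and positive numbers $a_n\to0$, the estimate at $x\in Q$ is

$$g_n(x)=\sum_{j=1}^n w_jY_j,\qquad w_j=a_n^{-p}\int_{R_j}k[(x-u)/a_n]\,du. \tag{1.2}$$

These assumptions stand throughout. If $U$ has density $k$, then $w_j=P(x-a_nU\in R_j)$. Thus

$$\sum_j w_j\le1,\qquad 0\le w_j\le m_n:=a_n^{-p}\,\sup k\,\max_j\Delta(R_j)=O\big((na_n^p)^{-1}\big). \tag{1.3}$$

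Section 2 treats consistency and its rate, with Theorems 1–4 numbered as in Ahmad and Lin (1982). The complete proof of strong consistency consists of Theorem 1, Lemma 1 and Theorem 3. As printed, the original theorem is false at some boundary points and for some partitions. Theorem 3 gives its conclusion in every case in which that conclusion is true, and Remark 1 gives counterexamples. Section 3 treats asymptotic normality.

We write $d_n=\max_j\operatorname{diam}R_j$ and $E[Z;A]=E[Z1_A]$. Convergence in probability, with probability one, and in distribution is denoted by $\xrightarrow{P}$, $\xrightarrow{wp1}$ and $\xrightarrow{D}$.

## 2. CONSISTENCY OF $g_n(x)$.

We begin with the mean. For $x\in Q$ put

$$\kappa(x)=P(x-aU\in Q\text{ for all sufficiently small }a>0).$$

At interior points $\kappa(x)=1$.

**THEOREM 1.** *If $d_n\to0$, then $Eg_n(x)\to\kappa(x)g(x)$ for every $x\in Q$.*

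**PROOF.** Let $\xi_n=x_j$ when $x-a_nU\in R_j$, and let $\xi_n=x$ when $x-a_nU\notin Q$. Then

$$Eg_n(x)=E[g(\xi_n);\,x-a_nU\in Q],\qquad \|\xi_n-x\|\le d_n+a_n\|U\|\to0.$$

Since $Q$ is convex, the indicator of $\{x-a_nU\in Q\}$ converges to that of the event defining $\kappa(x)$. Apply bounded convergence. ||

**THEOREM 2.** *If $d_n\to0$ and $na_n^p\to\infty$, then $g_n(x)\xrightarrow{P}\kappa(x)g(x)$ for every $x\in Q$.*

**PROOF.** By (1.3), $\operatorname{Var}g_n(x)=\sigma^2\sum_jw_j^2\le\sigma^2m_n\to0$. Now use Theorem 1. ||

The variance bound is not summable in $n$. The next lemma allows us to raise it to any power.

**LEMMA 1.** *Let $S=\sum_jX_j$ be a finite sum of independent variables with mean zero and finite variance. Put $V=\sum_jEX_j^2$ and $L=\sum_jE[|X_j|;|X_j|>1]$. Then*

$$P(S\ge2r)\le L+V^r,\qquad r=0,1,2,\dots. \tag{2.1}$$

**PROOF.** The case $r=0$ is trivial, as $V^0=1$. Suppose that (2.1) holds at $r$ for all such sums. In proving it at $r+1$ we may assume $V\le1$.

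Let $f$ equal $0$ on $(-\infty,2r+1]$, equal $1$ on $[2r+2,\infty)$, and be linear in between. For all real $s$ and $y$,

$$|f(s+y)-f(s)|\le 1_{\{|y|>1\}}+|y|\,1_{\{s\ge2r\}}. \tag{2.2}$$

Indeed, the left side is at most $\min(1,|y|)$, and it vanishes when $|y|\le1$ and $s<2r$.

The sum $S_j=S-X_j$ is independent of $X_j$, and deleting a summand increases neither $L$ nor $V$. Hence

$$E[X_jf(S_j)]=0,\qquad P(S_j\ge2r)\le L+V^r. \tag{2.3}$$

By (2.2), (2.3) and independence,

$$2P(S\ge2r+2)\le E[Sf(S)]=\sum_jE\big[X_j\{f(S_j+X_j)-f(S_j)\}\big]\le L+V(L+V^r). \tag{2.4}$$

The right side is at most $2(L+V^{r+1})$. ||

**THEOREM 3.** *Suppose that $a_n\ge Cn^{-(1-\beta)/p}$ and $E|e|^{1+1/\beta}<\infty$, where $C>0$ and $0<\beta<1$. Let $x\in Q$.*

*(a) For every $\varepsilon>0$,*

$$\sum_nP(|g_n(x)-Eg_n(x)|\ge\varepsilon)<\infty.$$

*Hence $g_n(x)-Eg_n(x)\xrightarrow{wp1}0$, and $g_n(x)\xrightarrow{wp1}g(x)$ if and only if $Eg_n(x)\to g(x)$.*

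*(b) If $d_n\to0$, then $g_n(x)\xrightarrow{wp1}\kappa(x)g(x)$. This limit is $g(x)$ at every interior point.*

**PROOF.** Let $r\ge1$ be an integer and put $\delta=\varepsilon/(2r)$. Apply Lemma 1 to the variables $w_je_j/\delta$ and to their negatives. By (1.3),

$$P(|g_n(x)-Eg_n(x)|\ge\varepsilon)\le\frac2\delta\,E\big[|e|;\,m_n|e|>\delta\big]+2\Big(\frac{\sigma^2m_n}{\delta^2}\Big)^r. \tag{2.5}$$

The bandwidth condition gives $m_n\le An^{-\beta}$ for a constant $A$. Choose $r>1/\beta$, so that the last term is summable. The inequality $m_n|e|>\delta$ holds for at most $(A|e|/\delta)^{1/\beta}$ values of $n$, so

$$\sum_nE\big[|e|;\,m_n|e|>\delta\big]\le(A/\delta)^{1/\beta}E|e|^{1+1/\beta}<\infty.$$

The Borel–Cantelli lemma completes (a), and Theorem 1 then gives (b). ||

**REMARK 1.** Ahmad and Lin assert convergence to $g(x)$ at all $x\in Q$, with a condition only on the volumes of the regions. Two examples show that this needs correction.

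(i) Take $p=1$, equal intervals, $g\equiv1$ and a symmetric kernel. Then $\kappa(0)=1/2$, so $g_n(0)\xrightarrow{wp1}1/2\ne g(0)$.

(ii) Take $p=2$ and $g(u_1,u_2)=u_2$. Use $n$ vertical strips of width $1/n$, with the design points on the lower edge. Then $Y_j=e_j$, so $g_n(x)\xrightarrow{wp1}0$ at the center of the square, where $g=1/2$.

When $p=1$ and the regions are intervals, $d_n\to0$ is automatic. The boundary defect can be removed wherever $\kappa(x)>0$: since $\sum_jw_j\to\kappa(x)$, the hypotheses of (b) give $g_n(x)/\sum_jw_j\xrightarrow{wp1}g(x)$.

The rate of convergence is already contained in (2.5).

**THEOREM 4.** *Suppose that $na_n^p\to\infty$ and that $u^tP(|e|\ge u)\le M<\infty$ for all $u>0$, where $t>1$. Then for every $x\in Q$ and $\varepsilon>0$,*

$$P(|g_n(x)-Eg_n(x)|\ge\varepsilon)=O\big((na_n^p)^{-(t-1)}\big). \tag{2.6}$$

*The same bound holds with $g(x)$ in place of $Eg_n(x)$ whenever $Eg_n(x)\to g(x)$, in particular when $d_n\to0$ and $x$ is interior.*

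**PROOF.** For $y>0$,

$$E[|e|;|e|>y]=yP(|e|>y)+\int_y^\infty P(|e|>u)\,du\le\frac{Mt}{t-1}\,y^{1-t}.$$

Use this in (2.5), with $r\ge t-1$ and $y=\delta/m_n$. For the last assertion apply (2.6) with $\varepsilon/2$. ||

If $a_n\ge Cn^{-(1-\beta)/p}$, the bound (2.6) is $O(n^{-\beta(t-1)})$. Theorem 4 of Ahmad and Lin gives $O(n^{-\beta(t-1)+\alpha})$, with $\alpha>0$, and requires a second lower bound on $a_n$.

## 3. ASYMPTOTIC NORMALITY OF $g_n(x)$.

As in Ahmad and Lin (1982), we now consider regular designs. We assume that

$$d_n=O(n^{-1/p}),\qquad \Delta(R_j)=c_j/n,\qquad c_j\ge c>0, \tag{3.1}$$

with $c$ independent of $j$ and $n$. The uniform lower bound is implicit in their use of $c_{\min}$. Put

$$N=na_n^p,\qquad V_j^2=a_n^{-p}\int_{R_j}k^2[(x-u)/a_n]\,du,\qquad s_n^2=\sigma^2\sum_jc_jV_j^2.$$

We use Lindeberg's theorem (see Loève (1963)) in the following form. Suppose that for each $n$ the variables $Z_1,\dots,Z_n$ are independent and centered, with $\sum_jEZ_j^2=1$. If $\sum_jE[Z_j^2;|Z_j|>\eta]\to0$ for every $\eta>0$, then $\sum_jZ_j\xrightarrow{D}\mathcal N(0,1)$.

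**THEOREM 5.** *Let $x$ be interior to $Q$. Suppose that (3.1) holds, $\sigma^2>0$ and $N\to\infty$. Then*

$$N^{1/2}[g_n(x)-Eg_n(x)]/s_n\xrightarrow{D}\mathcal N(0,1). \tag{3.2}$$

*Suppose further that $g$ has bounded second partial derivatives, that $EU=0$ and $E\|U\|^2<\infty$, and that*

$$N(a_n^4+n^{-2/p})\to0. \tag{3.3}$$

*Then (3.2) holds with $g(x)$ in place of $Eg_n(x)$.*

**PROOF.** The sets $B_j=(x-R_j)/a_n$ are disjoint. They have volume $c_j/N$ and diameter at most $h_n=d_n/a_n=O(N^{-1/p})$. Also $w_j=\int_{B_j}k$ and $V_j^2=\int_{B_j}k^2$. Therefore

$$\begin{aligned}0\le\sum_jc_jV_j^2-N\sum_jw_j^2&=\frac N2\sum_j\int_{B_j}\int_{B_j}[k(u)-k(v)]^2\,du\,dv\\&\le\frac N2\int_{\|h\|\le h_n}\int_{\mathbb R^p}[k(v+h)-k(v)]^2\,dv\,dh.\end{aligned}$$

This tends to zero, because the ball has volume $O(1/N)$, the bounded density $k$ lies in $L^2$, and translation is continuous in $L^2$. Since $x$ is interior, $\sum_jV_j^2\to\int k^2>0$. Thus $\liminf s_n>0$ and $N\operatorname{Var}g_n(x)/s_n^2\to1$.

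Let $b_j=w_j/[\operatorname{Var}g_n(x)]^{1/2}$ and $Z_j=b_je_j$. By (1.3), $b=\max_jb_j=O(N^{-1/2})$, so

$$\sum_jE[Z_j^2;|Z_j|>\eta]\le\sigma^{-2}E[e^2;\,b|e|>\eta]\to0.$$

This proves (3.2).

For the second assertion, extend $g$ by zero outside $Q$. As $g$ is Lipschitz on $Q$, we have $Eg_n(x)=Eg(x-a_nU)+O(d_n)$. There is also a constant $K$, depending on $x$, such that

$$|g(x-v)-g(x)+v\cdot\nabla g(x)|\le K\|v\|^2\qquad\text{for all }v\in\mathbb R^p.$$

For small $v$ this is Taylor's formula, and for the remaining $v$ it follows from the boundedness of $g$. Put $v=a_nU$ and take expectations. We obtain $Eg_n(x)-g(x)=O(a_n^2+n^{-1/p})$, which is $o(N^{-1/2})$ by (3.3). ||

**REMARK 2.** Theorem 6 of Ahmad and Lin assumes a third moment for $e$ and a Lipschitz kernel. Neither is needed above. For $p=1$, condition (3.3) is equivalent to their condition $na_n^{5p}\to0$.

In higher dimensions their condition can fail to control the bias. Take $p=2$, and use the regular grid when $n$ is a perfect square. Let $x$ be the center, $g(u)=\|u-x\|^2$ and $a_n=n^{-1/8}$, and let $k$ be symmetric and Lipschitz with compact support. Then $N\to\infty$ and $na_n^{10}\to0$. But the bias is $a_n^2E\|U\|^2+O(n^{-1/2})$, so its product with $N^{1/2}/s_n$ is of order $n^{1/8}$.
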